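# The Bias Floor of Regularized Mirror Descent in α-Potential Games

Claude

*Autonomous unpublished manuscript*

## Abstract

In an $\alpha$-potential game, one function tracks every player's unilateral gains up to an error $\alpha$. We determine how this error propagates through KL-regularized mirror descent. Let there be $m\ge4$ players, let the inverse temperature $\eta$ exceed an absolute constant, and put $\omega=\min\{1,\eta\alpha\sqrt m\}$. The worst-case long-run exploitability of both the best and the median iterate is of order
$$m\,\min\big\{\omega,\ \eta\alpha^2e^{\Theta(\eta\omega)}\big\}.$$
This floor changes abruptly from quadratic to linear in $\alpha$, and it can exceed $m\alpha$ by an unbounded factor. Even with two players and arbitrarily small $\alpha$, the gap can stay above a constant forever. This disproves the $m\alpha$ floor stated by Chen and Zhang (2026), and we prove a corrected version of their $\widetilde O(1/n)$ offline guarantee.

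## 1 Introduction

Nash equilibria of general games are PPAD-hard to compute (Daskalakis et al., 2009). In an $\alpha$-potential game, sequential best responses nevertheless bring every player's gap down to about $\alpha$. One would like a similar guarantee for the simultaneous, softmax-based updates used in policy optimization.

Chen and Zhang (2026) study such an update, Offline Potential Mirror Descent (OPMD). Each step interpolates log-linearly between the current policy and its KL-regularized best response. They state that total exploitability falls to $m\alpha$ at every temperature.

A log-linear step, however, barely moves an action of tiny probability, even when that action has become the best one. The algorithm needs time to forget the action's poor record. The non-potential part of the game may keep the opponents drifting, so that the opportunity has passed by then. We therefore ask: **by how much can the memory of mirror descent amplify the bias $\alpha$?** Our contributions are as follows.

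- **No floor in terms of $\alpha$ alone.** For every small $\alpha$, one two-player game keeps the gap above $1/10$ for all $\eta\ge C/\alpha$ and all step sizes at most one. This includes multiplicative weights from the uniform start (Theorem 4.1).
- **The sharp floor.** We prove upper and lower bounds that match in $m$, $\eta$ and $\alpha$, up to absolute constants in the prefactor and exponent. The lower bound holds for every iterate (Theorems 5.1 and 5.2).
- **Tuning and offline learning.** At the best temperature, the worst-case unregularized gap per player is about $\alpha^{1/2}m^{1/4}$ (Corollary 6.1). The fast offline rate survives once the floor is corrected (Corollary 6.2).

## 2 Related Work

**Near-Potential Games.** Candogan et al. (2013) prove robustness results for best-response dynamics, logit response and fictitious play. Anagnostides et al. (2022) show that mirror descent increases a potential until it reaches an $O(\sqrt\alpha)$-equilibrium. They require a smooth regularizer, which excludes entropy. Guo et al. (2023) and Etesami (2026) bound the Nash regret of projected gradient and KL-projected natural gradient methods. Bichler et al. (2025) study numerically the question, raised by Candogan et al., of whether replicator-type dynamics tolerate perturbations of a potential game. We know of no earlier matching bounds on the floor of the entropic update.

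**Entropic Dynamics.** The OPMD update is also known as entropy-regularized natural policy gradient and as magnetic mirror descent (Sokota et al., 2023). Cen et al. (2022) analyze it for $\alpha=0$. Our upper bound follows their scheme, in which potential gain controls movement and movement controls a lag recursion. Slow forgetting causes slow convergence in zero-sum games (Cai et al., 2024) and in exact potential games (Anagnostides et al., 2026). Here it causes a permanent gap. Unlike the cycles of Palaiopanos et al. (2017), ours occur at arbitrarily small step sizes.

**Sources of the Constructions.** Adding a strategy to a cycling game is a classical device (Dekel and Scotchmer, 1992; Viossat, 2007). Rotation driven by non-reciprocal coupling appears in Sakaguchi and Kuramoto (1986) and Fruchart et al. (2021). Our transfer of energy between frequencies is modeled on dyadic models of fluids (Katz and Pavlović, 2005).

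## 3 Preliminaries

We write $\operatorname{osc}f=\max f-\min f$. The letters $c,C$ denote positive absolute constants that may change between occurrences. There is a single context except in Section 6.2.

### 3.1 Games and Exploitability

Player $i\in[m]$ has a finite action set, a reward $r_i(\boldsymbol a)\in[0,1]$, and a full-support reference policy $\pi_i^{\rm ref}$. For a product policy $\pi$, define
$$Q_i^\pi(a)=\mathbb E_{\pi_{-i}}r_i(a,\boldsymbol a_{-i}),\qquad V_i^\pi=\mathbb E_\pi r_i-\eta^{-1}\mathrm{KL}(\pi_i\|\pi_i^{\rm ref}),$$
$$\mathrm{Gap}_\eta(\pi)=\sum_i\Big(\max_{\pi_i'}V_i^{\pi_i',\pi_{-i}}-V_i^\pi\Big).$$
The unregularized gap is $\mathrm{Gap}_\infty$. For uniform references on at most $A$ actions,
$$|\mathrm{Gap}_\eta-\mathrm{Gap}_\infty|\le m\eta^{-1}\log A.\tag{1}$$

### 3.2 The α-Potential Structure

For $\alpha\in(0,1]$, the game is *$\alpha$-potential* if some function $\phi$ satisfies
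$$\operatorname{osc}\,(r_i-\phi)(\cdot,\boldsymbol a_{-i})\le\alpha\qquad\text{for all }i,\boldsymbol a_{-i}.$$
Then $\operatorname{osc}\phi\le2m$, and
$$\Phi(\pi)=\mathbb E_\pi\phi-\eta^{-1}\sum_i\mathrm{KL}(\pi_i\|\pi_i^{\rm ref})$$
tracks unilateral changes of each $V_i$ up to $\alpha$. This tracking property is the definition used by Chen and Zhang. Restricting it to pure profiles shows that the two definitions are equivalent.

### 3.3 The OPMD Algorithm

Given a step size $\gamma$, put $\beta=\gamma/(\eta+\gamma)$ and $h=\eta\beta$. OPMD starts at $\pi^1=\pi^{\rm ref}$ and iterates
$$\pi_i^{t+1}\propto(\pi_i^{\rm ref})^\beta(\pi_i^t)^{1-\beta}\exp\big(hQ_i^{\pi^t}\big).$$
For $\eta=\infty$ we set $\beta=0$ and $h=\gamma$, which gives multiplicative weights. For finite $\eta$, the update can be written with *scores* $g_i^t$ and *lags* $D_i^t$:
$$\pi_i^t\propto\pi_i^{\rm ref}e^{\eta g_i^t},\qquad D_i^t=Q_i^{\pi^t}-g_i^t,\qquad g_i^{t+1}=g_i^t+\beta D_i^t.\tag{2}$$
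An *orbit* is a solution of (2) with initial scores in $[0,1]$. Its scores remain in $[0,1]$. OPMD is the orbit with $g^1=0$.

**Assumption 3.1.** $4\le\eta<\infty$ and $0<\gamma\le1/(4\sqrt m)$.

Under this assumption, $\gamma/2\le h\le\gamma$ and $\beta\le1/16$.

## 4 Failure of a Temperature-Free Floor

**Theorem 4.1.** *For every sufficiently small $\alpha$ there is a symmetric two-player $\alpha$-potential game, with $O(1/\alpha)$ actions and uniform references, such that the following holds. For every $\eta\in[C/\alpha,\infty]$ and $\gamma\in(0,1]$, all but finitely many OPMD iterates satisfy*
$$\min\{\mathrm{Gap}_\eta(\pi^t),\mathrm{Gap}_\infty(\pi^t)\}\ge1/10.$$

The proof is in Appendix A.2. Up to duplicates the game has eight actions. Play circulates slowly among four of them. At each late time one of the other four is much better, but each of these is bad on average and so is almost never played.

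Theorem 6.1 of Chen and Zhang (2026) bounds the average gap by $m\alpha$ plus terms that vanish as the horizon $T$ and sample size $n$ grow. Our game satisfies its hypotheses with uniform data and function classes $\{r_i\}$, so that statement is false. Step 2 of their potential-ascent lemma drops a term proportional to $T\alpha^2$ from the sum of squared steps. The square root of this sum is later multiplied by $(\eta+\gamma)/\gamma$ and by the inverse of the smallest reference probability. Their theorem on exact empirical equilibria is unaffected.

## 5 The Sharp Bias Floor

For $\lambda>0$, define
$$\omega(\alpha)=\min\{1,\eta\alpha\sqrt m\},\qquad \mathcal F_\lambda(\alpha)=m\min\big\{\omega(\alpha),\ \eta\alpha^2e^{\lambda\eta\omega(\alpha)}\big\}.$$

### 5.1 Matching Guarantees

**Theorem 5.1.** *Under Assumption 3.1, let $\alpha_T^2=\alpha^2+16/(hT)$. On every orbit of every $\alpha$-potential game, at least half of the first $T$ iterates satisfy*
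$$\mathrm{Gap}_\eta(\pi^t)\le4\mathcal F_2(\alpha_T).$$
*Moreover,*
$$\frac1T\sum_{t=1}^T\mathrm{Gap}_\eta(\pi^t)\le\min\big\{m^{3/2}\eta\alpha_T,\ m^2\eta^3\alpha_T^2/8\big\}.$$

**Theorem 5.2.** *Under Assumption 3.1, let $m\ge4$, $\eta\ge C$ and $\alpha\in(0,1]$. There are an $\alpha$-potential game, with $\mathrm{poly}(m,\eta,1/\alpha,1/\gamma)$ actions per player, and reference policies for which the OPMD policies are periodic and*
$$\mathrm{Gap}_\eta(\pi^t)\ge c\,\mathcal F_c(\alpha)\qquad\text{for every }t\ge1.$$

The upper bound depends on neither the number of actions nor the reference probabilities. The lower bound applies to every rule for selecting an iterate. Together they give the following regimes.

| Regime | Order of the floor |
|---|---|
| $\eta\omega\le1$ | $m\eta\alpha^2$ |
| $\omega<1$ and $\eta\omega\ge C\log(m\eta)$ | $m^{3/2}\eta\alpha$ |
| $\omega=1$ and $\eta\ge C\log m$ | $m$ |

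The last two rows are also sharp for a uniformly random iterate. For fixed $m$, the floor rises from $\alpha^{3/2}$ to about $\alpha^{1/2}$ as $\eta$ grows from $\alpha^{-1/2}$ by a factor of only $O(\sqrt{\log(1/\alpha)})$.

### 5.2 Proof Sketch of Theorems 5.1 and 5.2

**Speed and Lag.** The scores remember about $1/\beta$ steps. Since the potential is bounded, lasting motion must be driven by the bias. This limits the joint policy to a Fisher distance of about $\eta\alpha\sqrt m$ per memory window, so the lag is $O(\omega)$. When $\eta\omega$ is small, the gap is essentially a variance. When it is large, rarely played actions can make the gap as large as the lag.

**A Frequency Cascade.** A slow rotation at angular speed $\omega$ does not attain this bound, because averaging over a window shrinks its circle by only $O(\omega^2)$. We need a rotation of radius $\omega$ at unit angular speed. We let the bias drive the slow rotation and use exact-potential cubic couplings to double its frequency about $\log_2(1/\omega)$ times.

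**Observers.** A constant fraction of the players can bet on the phase of the fastest rotation. Their scores average the signal out, so they almost never bet, and each forgoes a gain of order $\omega$.

## 6 Consequences

### 6.1 Tuning the Temperature

Lowering $\eta$ reduces the lag but increases the error in (1). The next result identifies the best compromise.

**Corollary 6.1.** *Let $m\ge4$, $\gamma\le1/(4\sqrt m)$ and $\Delta=\min\{1,\alpha^{1/2}m^{1/4}\}$. Use uniform references.*

1. *With at most $A\ge2$ actions per player and $\eta=5\sqrt{\log A}/\Delta$, every orbit of every $\alpha$-potential game satisfies*
$$\limsup_{T\to\infty}\frac1T\sum_{t\le T}\mathrm{Gap}_\infty(\pi^t)\le Cm\Delta\sqrt{\log A}.$$
2. *For every finite $\eta>0$, some $\alpha$-potential game has an orbit with $\mathrm{Gap}_\infty(\pi^t)\ge cm\Delta$ for all $t$.*

When $\eta$ and $1/\gamma$ are polynomial in $m/\alpha$, so is the number of actions in part 2. The two bounds then differ by a factor $O(\sqrt{\log(m/\alpha)})$.

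### 6.2 Statistical Guarantees

Now draw contexts $x\sim\rho$ and average the gap over $x$. We observe $n$ independent samples $(x,\boldsymbol a)\sim\mu$, with rewards in $[0,1]$ of conditional mean $r_i(x,\boldsymbol a)$. OPMD runs on least-squares estimates $\hat r_i$ from classes of at most $|\mathcal Q|$ functions. These classes are $[0,1]$-valued and contain $r_i$.

We use the reference-anchored coverage condition of Chen and Zhang,
$$\rho(x)\,\pi^{\rm ref}_{-i}(\boldsymbol a_{-i}\mid x)\le C_{\rm uni}\,\mu(x,\boldsymbol a)\qquad\text{for all }i,x,\boldsymbol a,$$
and their constant $C_{\rm shift}=e^{\eta(m-1)}$.

**Corollary 6.2.** *Suppose Assumption 3.1 holds and the true game is $\alpha$-potential in each context. With probability at least $1-\delta$,*
$$\frac1T\sum_{t\le T}\mathrm{Gap}_\eta(\pi^t)\le C\min\{m^{3/2}\eta\alpha,\ m^2\eta^3\alpha^2\}+Cm^2\eta^3\Big(\frac1{\gamma T}+\frac{C_{\rm shift}C_{\rm uni}\log(2m|\mathcal Q|/\delta)}n\Big).$$

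No potential structure is required of the estimated game.

## 7 Conclusion

The floor of regularized mirror descent is governed by $\eta\alpha\sqrt m$, the distance the bias can move the joint policy within the algorithm's memory.

Some questions remain. The cascade is tuned to $\eta$ and $\gamma$, and we do not claim that its orbit is stable. Part 2 of Corollary 6.1 chooses the initial scores, whereas Theorems 4.1 and 5.2 use the standard start. We have not determined the full floor for $m\in\{2,3\}$, or the floor of the mean gap when $\eta\omega=O(\log(m\eta))$.

## A Proof

Section A.1 bounds the lag, Section A.2 treats two players, and Section A.3 builds the cascade. Section A.4 derives the remaining statements.

**Per-iterate identity.** The regularized best response is $\pi_i^\dagger\propto\pi_ie^{\eta D_i}$. Player $i$'s gap is therefore
$$\mathrm{gap}_i=\eta^{-1}\mathrm{KL}(\pi_i\|\pi_i^\dagger)=\eta^{-1}\log\mathbb E_{\pi_i}e^{\eta(D_i-\mathbb E_{\pi_i}D_i)}.\tag{3}$$
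Let $\psi(y)=\min\{y,\eta y^2/8\}$. The trivial bound and Hoeffding's lemma give
$$\mathrm{gap}_i\le\psi(\operatorname{osc}D_i).\tag{4}$$
Tilting a distribution by $e^f$ changes variances by a factor of at most $e^{\operatorname{osc}f}$. Taylor's formula for the cumulant generating function thus gives
$$\tfrac\eta2e^{-\eta\operatorname{osc}D_i}\operatorname{Var}_{\pi_i}D_i\le\mathrm{gap}_i\le\tfrac\eta2e^{\eta\operatorname{osc}D_i}\operatorname{Var}_{\pi_i}D_i.\tag{5}$$

### A.1 Potential Ascent and Lag

For $s\in[0,1]$, let $\pi^{t,s}$ have scores $g^t+s\beta D^t$. Define
$$W_t=\int_0^1\sum_i\operatorname{Var}_{\pi_i^{t,s}}(D_i^t)\,ds,\qquad L_t=\max_i\operatorname{osc}D_i^t\le2.$$

**Lemma A.1.** *Under Assumption 3.1, suppose $\operatorname{osc}\phi\le2m$ and $\operatorname{osc}(Q_i^\pi-\mathbb E_{\pi_{-i}}\phi)\le\alpha_i$ whenever $\pi$ has scores in $[0,1]$. Put $E=\sum_i\alpha_i^2+16m/(hT)$. Then every orbit satisfies*
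$$\frac1T\sum_{t\le T}W_t\le E,\qquad\frac1T\sum_{t\le T}L_t^2\le\eta^2E.$$

*Proof. Step 1: payoff drift.* Fix $t$ and suppress it. Write $Q_i^s=Q_i^{\pi^s}$. Then
$$\frac d{ds}Q_i^s(a)=h\operatorname{Cov}_{\pi^s_{-i}}\Big(r_i(a,\cdot),\sum_{j\ne i}D_j\Big).$$
The reward has variance at most $1/4$, and the $D_j$ are independent. Cauchy–Schwarz gives
$$\operatorname{osc}(Q_i^s-Q_i^0)\le h\sqrt W.\tag{6}$$

*Step 2: ascent.* Similarly,
$$\frac d{ds}\Phi(\pi^s)=h\sum_i\operatorname{Cov}_{\pi_i^s}\big(D_i,\ \mathbb E_{\pi^s_{-i}}\phi-g_i-s\beta D_i\big).$$
By (6), the second argument is $(1-s\beta)D_i$ plus a function of oscillation at most $\alpha_i+h\sqrt W$. Integrating and using Cauchy–Schwarz,
$$\Phi(\pi^{t+1})-\Phi(\pi^t)\ge h\Big[\big(1-\beta-\tfrac{h\sqrt m}2\big)W_t-\tfrac12\Big(W_t\sum_i\alpha_i^2\Big)^{1/2}\Big]\ge\frac h4\Big(W_t-\sum_i\alpha_i^2\Big).$$
Each term $\eta^{-1}\mathrm{KL}(\pi_i^t\|\pi_i^{\rm ref})$ lies in $[0,1]$, so $\Phi$ varies by at most $3m$ along the orbit. Hence $\sum_tW_t\le T\sum_i\alpha_i^2+12m/h$.

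*Step 3: lag.* We have $D_i^{t+1}=(1-\beta)D_i^t+Q_i^{\pi^{t+1}}-Q_i^{\pi^t}$. By (6) and convexity of the square,
$$L_{t+1}^2\le(1-\beta)L_t^2+\beta\eta^2W_t.$$
Summing gives $\sum_tL_t^2\le4/\beta+\eta^2\sum_tW_t$. Finally, $4/\beta\le4m\eta^2/h$. ∎

### A.2 The Two-Player Game: Proof of Theorem 4.1

*Step 1: the game.* Identify $\mathbb C$ with the Euclidean plane. Let $a=2\alpha$ and $\Lambda=10^{-3}+\mathrm i$. For each $v\in\{\pm1\pm\mathrm i\}$ there is a *core* action and a *reserve* action. Rewards are $r=\frac12+\frac18\tilde r$, with $\tilde r$ as follows.

| Own action | Opponent plays core $v'$ | Opponent plays reserve $v'$ |
|---|---|---|
| core $v$ | $a\langle v,\Lambda v'\rangle$ | $\langle v,v'\rangle$ |
| reserve $v$ | $\langle v,v'\rangle-\frac12$ | $-\frac12$ |

Removing $a\langle v,\mathrm iv'\rangle$ leaves a common payoff minus an own-action cost, which is an exact potential game. The removed term contributes oscillation at most $4a/8=\alpha$ to $r$.

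Let $z_0=\log1.1$ and $\nu=1/\lceil C_2/a\rceil$, where $C_2$ is a large constant. Give core $v$ reference weight $e^{\langle v,z_0\rangle}$, and give each reserve action weight $\nu$. Multiplying by $110/\nu$ makes these weights integers. Duplicating actions accordingly gives a uniform reference on $O(1/\alpha)$ actions, with the same dynamics and gaps.

The two players always have the same policy. Its core weights are $e^{\langle v,z\rangle}$ and its reserve weights are $\nu e^{\langle v,w\rangle-s/2}$. Let $M=\mathbb E[v\mathbf 1_{\rm core}]$, $M'=\mathbb E[v\mathbf 1_{\rm reserve}]$ and $h'=h/8$. Starting from $(z,w,s)=(z_0,0,0)$, the update is
$$z^+-z_0=(1-\beta)(z-z_0)+h'(a\Lambda M+M'),$$
$$w^+=(1-\beta)w+h'M,\qquad s^+=(1-\beta)s+h'.$$
In particular, $s$ increases and $\beta s\le h'$.

Put $\Psi(x+\mathrm iy)=\log\cosh x+\log\cosh y$. This function is convex and 1-smooth, with
$$|\nabla\Psi|^2\le\min\{2,2\Psi\},\qquad|z|\le\Psi(z)+2\log2.$$
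If $P$ is the total reserve probability, then $M=(1-P)\nabla\Psi(z)$.

*Step 2: reserve actions stay rare.* We prove $|w_t|\le s_t/3$ by induction. The core weights sum to at least 4, so this inequality implies $P_t\le\nu$ and $|M_t'|\le\sqrt2\nu$.

Suppose it holds through time $t$. At these times $|a\Lambda M+M'|\le2a$, so $|z-z_0|\le2as$ and $|z^+-z|\le4ah'$. Smoothness, convexity and $\langle\nabla\Psi,\mathrm iM\rangle=0$ give
$$\Psi(z^+)-\Psi(z_0)\le(1-\beta)\big(\Psi(z)-\Psi(z_0)\big)+h'(0.002a+2\nu+a^2).$$
For small $a$ and large $C_2$, it follows that $\Psi(z_l)\le0.005+0.003as_l$ for all $l\le t+1$.

If $as_{t+1}\le10$, then $|M_l|\le\sqrt{0.07}<1/3$ for all $l\le t$, so $|w_{t+1}|\le s_{t+1}/3$. Otherwise,
$$|z_{t+1}-z_0|\le1.5+0.003as_{t+1}\le0.16as_{t+1}.$$
The recursions give $|z_{t+1}-z_0-a\Lambda w_{t+1}|\le\sqrt2\nu s_{t+1}$. Since $|\Lambda|\ge1$, we again get $|w_{t+1}|\le s_{t+1}/3$.

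*Step 3: the core polarizes.* By convexity and $\beta=8h'/\eta$,
$$\Psi(z^+)-\Psi(z)\ge ah'\Big(\frac{|\nabla\Psi(z)|^2}{2000}-\frac{2\nu}a-\frac{12|z-z_0|}{\eta a}\Big).$$
On the compact set $\{\Psi(z_0)\le\Psi\le10\}$, the gradient is bounded away from zero. For large $C_2$ and $\eta a$, the bracket is therefore at least a positive constant there. One step changes $\Psi$ by less than 1. Hence $\Psi(z_t)\ge9$ for all large $t$.

At such times, one coordinate of $z_t$ has absolute value at least $4.5$, so $\max_v\langle v,M\rangle\ge0.99$. In units of $\tilde r$, some reserve action earns at least $0.49$, while every core action earns at most $3a$. Core actions have probability at least $1-\nu$. Thus $\mathrm{Gap}_\infty\ge2(0.48)/8=0.12$. By (1), $\mathrm{Gap}_\eta\ge0.12-O(\alpha\log(1/\alpha))\ge0.1$. ∎

### A.3 The Frequency Cascade

**Lemma A.2.** *There is an absolute constant $C_0$ with the following property. Under Assumption 3.1, let $m\ge4$, $\eta\ge C_0$ and $0<\varepsilon\le1$. There is a game with uniform references, rewards in $[-\frac14,\frac14]$, and $\mathrm{poly}(m,\eta,1/\varepsilon,1/\gamma)$ actions that is $C\varepsilon/(\eta\sqrt m)$-potential. It has a periodic solution of (2), with scores in $[-\frac14,\frac14]$, on which*
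$$\mathrm{Gap}_\eta(\pi^t)\ge c\min\{m\varepsilon,\ \eta^{-1}\varepsilon^2e^{c\eta\varepsilon}\}\qquad\text{for all }t.$$
*If $\eta\varepsilon\ge2C_0$, then also $\mathrm{Gap}_\infty(\pi^t)\ge cm\varepsilon$ for all $t$.*

*Proof.* Decrease $\varepsilon$ by a factor less than two so that $\delta:=\beta\varepsilon$ equals $2\pi/K$, with $K$ a power of two. Let $\mathbb T$ be the group of $K$ angles generated by $\delta$. There are two cases.

- In the *fast case*, $\eta\varepsilon\ge C_0$. Choose $J$ with $8\le2^J\varepsilon<16$.
- In the *slow case*, $\eta\varepsilon<C_0$. Set $J=0$.

In both cases $2^J\delta\le1$, so $K/2^J\ge8$. For $0\le j\le J$, put
$$\lambda_j=1+(e^{\mathrm i2^j\delta}-1)/\beta.$$
Then $|\lambda_j-1|\le2^j\varepsilon\le16$. In the fast case, $|\lambda_J|\ge\sin(2^J\delta)/\beta\ge4$.

Form three teams, indexed by $b\in\mathbb Z_3$, each with $k=\lfloor m/4\rfloor$ players and action set $\mathbb T$. The remaining $N\ge m/4$ players are observers. We specify one policy profile, and then choose rotation-invariant rewards for which one update rotates this profile by $\delta$.

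*Step 1: team policies.* Let $w_0=1$ and $w_j=2^{(j-J)/2}$ for $1\le j\le J$, so that $\sum_jw_j<4.5$. Every team player uses $p\propto e^u$, where
$$u(\theta)=\sum_{j=0}^JR_j\cos(2^j\theta),\qquad R_j=\frac{w_j2^{-j}}{16\sqrt k}.$$
We claim that $M_j=\mathbb E_p\cos(2^j\theta)$ satisfies
$$R_j/4\le M_j\le2^{-j}/\sqrt k.\tag{7}$$
Every power of $u$ has nonnegative Fourier coefficients on $\mathbb T$. The uniform average of $e^u\cos(2^j\theta)$ is therefore at least $R_j/2$. Since $e^u\le2$, the lower bound follows.

For the upper bound, let $d=K\delta/2^{j+1}\in\mathbb T$ be the half-period of $\cos(2^j\theta)$. Then
$$2M_j=\mathbb E_p\big[\cos(2^j\theta)\big(1-e^{u(\theta+d)-u(\theta)}\big)\big].$$
The Lipschitz constant of $u$ is at most $4.5/(16\sqrt k)$, so the exponent has absolute value at most $2^{-j}/\sqrt k$. The inequality $|1-e^y|\le2|y|$ for $|y|\le1$ completes (7).

*Step 2: bounded team signals.* With $\vartheta$ uniform on the full circle, define
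$$X_{b,j}=\mathbb E_\vartheta\Big[e^{\mathrm i\vartheta}\operatorname{Im}\prod_{l\in\text{team }b}\Big(1+\frac{\mathrm i\cos(2^j\theta_l-\vartheta)}{\sqrt k}\Big)\Big].$$
We have $|X_{b,j}|\le\sqrt e<2$, and one player can change $X_{b,j}$ by at most $4/\sqrt k$. Rotating all angles by $\delta$ multiplies it by $e^{\mathrm i2^j\delta}$.

Let $S(y)=\operatorname{Im}(1+\mathrm iy/k)^k$. For $|y|\le1$,
$$S'(y)=\operatorname{Re}(1+\mathrm iy/k)^{k-1}\in[\cos1,\sqrt e]\subset[\tfrac12,2].$$
By independence and evenness of $p$, the mean of $X_{b,j}$ is the real number $\chi_j=\mathbb E_\vartheta[\cos\vartheta\,S(\sqrt kM_j\cos\vartheta)]$. Thus (7) gives
$$w_j2^{-j}/256\le\chi_j\le2^{-j}.\tag{8}$$
Conditioning on the action of one member gives
$$\mathbb E[X_{b,j}\mid\theta_l=\theta]=\text{const}+k^{-1/2}\big(\xi_j\cos(2^j\theta)+\mathrm i\xi_j'\sin(2^j\theta)\big).\tag{9}$$
Here $\xi_j$ and $\xi_j'$ are the means of $S'(\sqrt kM_j\cos\vartheta)$ multiplied by $\cos^2\vartheta$ and $\sin^2\vartheta$, respectively. Both lie in $[\frac14,1]$.

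Say that a member of team $b$ has *fields* $F_j\in\mathbb C$ if her reward, averaged over all players outside her team, equals $\sum_j\operatorname{Re}(\bar F_jX_{b,j})$ plus a constant. Her updated logit is $(1-\beta)u+\beta\eta Q$. By (9), this equals $u(\theta-\delta)$ up to a constant when the fields are
$$F_j^*=\frac{\sqrt kR_j}\eta\Big(\frac{\operatorname{Re}\lambda_j}{\xi_j}+\mathrm i\frac{\operatorname{Im}\lambda_j}{\xi_j'}\Big).$$
These target fields satisfy
$$|\operatorname{Re}F_j^*|\le5w_j2^{-j}/\eta,\qquad|\operatorname{Im}F_j^*|\le w_j\varepsilon/(4\eta).\tag{10}$$

*Step 3: observers.* In the slow case, observers have one action and reward zero, and we set $\phi_{\rm obs}=H=0$.

In the fast case, each observer has $K$ *active* actions $\theta\in\mathbb T$ and $I=\lceil KN\eta/\varepsilon\rceil$ identical *idle* actions. Put
$$\Gamma=\eta\chi_J/100,\qquad z=\Gamma/\lambda_J.$$
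By (8), $\Gamma$ is of order $\eta\varepsilon$. Also $|z|\le\Gamma/4$. Each observer has logit zero on idle actions, and on active actions she has logit
$$v(\theta)=\operatorname{Re}(ze^{-\mathrm i2^J\theta})-|z|\le0.$$
Her probability $P$ of being active therefore satisfies $NP\le NK/I\le\varepsilon/\eta$.

Let $\kappa=(1-P)^{1-N}/100\le1/50$. If exactly one observer is active, with angle $\theta$, set
$$\phi_{\rm obs}=\frac\kappa3\sum_b\operatorname{Re}\big(X_{b,J}e^{-\mathrm i2^J\theta}\big).$$
Otherwise set $\phi_{\rm obs}=0$. Then $|\phi_{\rm obs}|\le1/25$. Let $q$ be its expectation under our profile, given that a specified observer is idle. Give each observer the reward
$$\phi_{\rm obs}+(q-|z|/\eta)\mathbf 1[\text{she is active}],$$
which lies in $[-\frac14,\frac14]$. Her marginal rewards satisfy
$$\eta\big(Q(\theta)-Q(\text{idle})\big)=\Gamma\cos(2^J\theta)-|z|.\tag{11}$$
Since $(1-\beta)z+\beta\Gamma=e^{\mathrm i2^J\delta}z$, one update sends $v(\theta)$ to $v(\theta-\delta)$.

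On each team, $\phi_{\rm obs}$ exerts a field only at level $J$, namely
$$H=\tfrac{NP}{300}\,\mathbb E\big[e^{\mathrm i2^J\theta}\mid\text{active}\big],\qquad|H|\le\varepsilon/\eta.$$

*Step 4: couplings.* For real coefficients $A_j,B_j,\sigma$, let
$$\phi_{\rm team}=\sum_b\Big[\sum_{j\le J}A_j\operatorname{Re}(X_{b,j}\bar X_{b+1,j})+\sum_{j<J}B_j\operatorname{Im}(X_{b,j+1}\bar X_{b+1,j}\bar X_{b+2,j})\Big].$$
Members of team $b$ receive
$$\phi_{\rm team}+\phi_{\rm obs}+\sigma\operatorname{Im}(X_{b,0}\bar X_{b+1,0}).$$
Take as potential $\phi_{\rm team}+\phi_{\rm obs}$ plus the observers' own-action terms. Only the $\sigma$ term is unaccounted for, so the bias is at most $8|\sigma|/\sqrt k$.

Every product contains at most one factor from each team. Apart from $H$, the field at level $j$ is therefore
$$2A_j\chi_j+\mathrm i\big(B_{j-1}\chi_{j-1}^2-2B_j\chi_j\chi_{j+1}\big),\tag{12}$$
where $B_J=0$ and $B_{-1}\chi_{-1}^2$ stands for $\sigma\chi_0$. We need (12) to equal $G_j:=F_j^*-H\mathbf 1[j=J]$. Define
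$$\Pi_j=\sum_{l=j}^J2^l\chi_l\operatorname{Im}G_l,\qquad A_j=\frac{\operatorname{Re}G_j}{2\chi_j},\qquad B_j=\frac{\Pi_{j+1}}{2^{j+1}\chi_j^2\chi_{j+1}},\qquad\sigma=\frac{\Pi_0}{\chi_0^2}.$$
The imaginary part of (12) is then $(\Pi_j-\Pi_{j+1})/(2^j\chi_j)=\operatorname{Im}G_j$, and its real part is $\operatorname{Re}G_j$.

*Step 5: sizes and periodicity.* By (8) and (10), $|\Pi_j|\le3\varepsilon/\eta$. Using $w_j\ge2^{(j-J)/2}$, we obtain
$$|\sigma|\le\frac{C\varepsilon}\eta,\qquad|A_j|\le\frac C\eta,\qquad|B_j|\le\frac{C\varepsilon4^j}{\eta w_j^2w_{j+1}}\le\frac{C\varepsilon4^J}\eta\,2^{-(J-j)/2}.$$
The first bound gives the claimed bias. The absolute values of all coefficients sum to at most $C/(\eta\varepsilon)$ in the fast case and $C/\eta$ in the slow case. These constants do not depend on $C_0$, so a large $C_0$ puts all rewards in $[-\frac14,\frac14]$.

The game is invariant under simultaneous rotation by $\delta$, and one update rotates our profile by $\delta$. The policies are therefore $K$-periodic. Extend them to all $t\in\mathbb Z$ and set
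$$g_i^t=\sum_{l\ge1}\beta(1-\beta)^{l-1}Q_i^{\pi^{t-l}}\in[-\tfrac14,\tfrac14].$$
Modulo constants, the difference between $\eta g_i^t$ and the prescribed logit is periodic and contracts by $1-\beta$ at each step. It is thus zero, and $g^t$ solves (2). By rotation invariance, both gaps are constant in $t$.

*Step 6: the gap in the slow case.* Up to a constant, a team player's $\eta D$ is a sinusoid with amplitude $R_0|\lambda_0-1|\in[R_0\varepsilon/2,\frac1{16}]$. Her policy is within a factor two of uniform. By (5), her gap is at least $c\varepsilon^2/(k\eta)$. The total is at least $c\varepsilon^2/\eta$, which suffices because $\eta\varepsilon<C_0$.

*Step 7: the gap in the fast case.* An observer's odds of being active are at most $o:=K/I$, and $\varepsilon/(2N\eta)\le o\le1$. At least a quarter of the angles have $\cos(2^J\theta)\ge1/2$. By (11), the odds under her regularized best response are at least
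$$o\,e^{\Gamma/4}/4\ge o\,e^s,\qquad s:=\Gamma/5\ge2,$$
provided $C_0$ is large.

Write $P_y=oe^y/(1+oe^y)$. By (3), data processing and monotonicity of the binary KL divergence,
$$\eta\,\mathrm{gap}\ge\mathrm{KL}\big(\mathrm{Ber}(P_0)\|\mathrm{Ber}(P_s)\big)=\int_0^s(P_y-P_0)\,dy\ge\frac s2(P_{s/2}-P_0)\ge cs\min\{1,oe^{s/2}\}.$$
Since $s\ge c\eta\varepsilon$, summing over the $N$ observers proves the regularized bound.

Finally, by (11) the angle $0$ beats idling by at least $3\Gamma/(4\eta)\ge c\varepsilon$. Each observer idles with probability at least $1/2$, so $\mathrm{Gap}_\infty\ge cm\varepsilon$. ∎

### A.4 Closing the Bounds

**Proof of Theorem 5.1.** Lemma A.1 applies with $E=m\alpha_T^2$. The bound on the mean follows from (4) and Cauchy–Schwarz.

By Markov's inequality, at least half of the iterates satisfy both $W_t\le4m\alpha_T^2$ and $L_t\le2\eta\alpha_T\sqrt m$. For these iterates, $L_t\le2\omega(\alpha_T)$ and
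$$\sum_i\operatorname{Var}_{\pi_i^t}D_i^t\le e^{2h}W_t\le8m\alpha_T^2.$$
Equations (4) and (5) bound their gap by $2m\omega(\alpha_T)$ and by $4m\eta\alpha_T^2e^{2\eta\omega(\alpha_T)}$, respectively. ∎

**Proof of Theorem 5.2.** Fix $c_1\le1$ so that $c_1$ times the bias constant in Lemma A.2 is at most one.

If $\eta\alpha\sqrt m\le1$, apply the lemma with $\varepsilon=c_1\omega$. The bias is at most $\alpha$. Since $\omega^2/\eta=m\eta\alpha^2$, the gap is at least $c\mathcal F_c(\alpha)$.

Otherwise, let $m'=\max\{4,\lceil(\eta\alpha)^{-2}\rceil\}\le m$. Take $\lfloor m/m'\rfloor$ independent copies of the $m'$-player game with $\varepsilon=c_1$, and give the leftover players one action each. The bias is at most $1/(\eta\sqrt{m'})\le\alpha$, and the gap is at least
$$cm\min\{1,e^{c\eta}/(\eta m')\}.$$
If $\eta\alpha\le1$, then $1/(\eta m')\ge\eta\alpha^2/4$. If $\eta\alpha>1$, then $m'=4$ and the minimum is bounded below by a constant. Both cases give $c\mathcal F_c(\alpha)$.

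It remains to start at the reference. Replace the references by $\pi_i^1$ and the rewards by
$$r_i(\boldsymbol a)-g_i^1(a_i)+\tfrac12\in[0,1].$$
Subtracting $\sum_ig_i^1(a_i)$ from the potential preserves the bias. The scores
$$g_i^t-g_i^1+\tfrac12\big(1-(1-\beta)^{t-1}\big)$$
start at zero, solve (2) in the new game, and generate the same policies. The lags change only by constants, so (3) shows that the gaps are unchanged. ∎

**Proof of Corollary 6.1.** Part 1 is trivial if $\Delta=1$. Otherwise, Theorem 5.1 and (1) bound the limit superior by $m(\eta\Delta^2+\eta^{-1}\log A)$, and the choice of $\eta$ gives the claim.

For part 2, let $C_1=2C_0/c_1$. If $\eta\ge C_1/\Delta$, then $\omega\ge\Delta$ and $\eta c_1\omega\ge2C_0$. Apply Lemma A.2 with $\varepsilon=c_1\omega$, and add $1/2$ to all rewards and scores.

If $\eta<C_1/\Delta$, give each player two actions with rewards $0$ and $\Delta$, independent of the other players. On the constant orbit $g_i=r_i$, the worse action has probability at least $1/(1+e^{C_1})$. ∎

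**Proof of Corollary 6.2.** Fix a context $x$. Let $\zeta_i(x)$ be the supremum of $\operatorname{osc}\mathbb E_{\pi_{-i}}(\hat r_i-r_i)$ over profiles with scores in $[0,1]$, and put $\bar\zeta^2=m^{-1}\sum_i\zeta_i^2$.

Apply Lemma A.1 to the estimated rewards, using the true potential and $\alpha_i=\alpha+\zeta_i$. By (4), player $i$'s true gap is at most $\psi(L_t+\zeta_i)$. The average of $(L_t+\zeta_i)^2$ over $t$ and $i$ is at most $U^2+Z^2$, where
$$U=2\eta\alpha\sqrt m,\qquad Z^2=Cm\eta^2\big(\bar\zeta^2+1/(hT)\big).$$
The average total gap in this context is therefore at most
$$m\psi\big(\sqrt{U^2+Z^2}\big)\le2m\psi(U)+m\eta Z^2/4.$$

We finish with the change of measure used by Chen and Zhang. Scores in $[0,1]$ give $\pi_{-i}\le C_{\rm shift}\pi_{-i}^{\rm ref}$. Jensen's inequality and coverage then yield
$$\mathbb E_\rho\zeta_i^2\le4C_{\rm shift}\,\mathbb E_\rho\max_{a_i}\mathbb E_{\pi_{-i}^{\rm ref}}(\hat r_i-r_i)^2\le4C_{\rm shift}C_{\rm uni}\,\mathbb E_\mu(\hat r_i-r_i)^2.$$
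The standard bound for bounded, realizable least squares over a finite class, with a union bound over players, gives
$$\max_i\mathbb E_\mu(\hat r_i-r_i)^2\le C\log(2m|\mathcal Q|/\delta)/n$$
with probability at least $1-\delta$. Averaging over contexts completes the proof. ∎
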